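# A SHORT PROOF OF FAST DIMENSION REDUCTION THROUGH RANDOM PERMUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the dimension reduction theorem of Gan, Do and Tran. Their operator permutes a vector in $\mathbb R^N$, applies a unitary transform with a constant first row and entries of size $\mathcal O(N^{-1/2})$, and compresses the non-constant outputs. We show that it preserves the pairwise distances of $Q\ge N$ points within $1\pm\epsilon$, with probability at least $1-1/Q$. Uniform sampling needs $\mathcal O(\epsilon^{-2}\log^2Q)$ outputs, one logarithm fewer than originally stated. A sparse Gaussian projection with density of order $\min(\log^2Q/N,1)$ needs $\mathcal O(\epsilon^{-2}\log Q)$ outputs. The permutation, the sampler and the sparse projection are all reduced to sums over a random subset. Only textbook tail bounds for independent variables are used.

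***Index Terms***— Johnson–Lindenstrauss lemma, random permutation, random subset, sparse random projection, Bernstein's inequality.

## 1. INTRODUCTION

The Johnson–Lindenstrauss (JL) lemma [1] maps $Q$ points into dimension $\mathcal O(\epsilon^{-2}\log Q)$ while changing their distances by a factor of at most $1\pm\epsilon$. A dense Gaussian matrix achieves this, but is expensive to apply. Ailon and Chazelle [2] obtained a fast map by combining random signs, a Walsh–Hadamard transform and a sparse Gaussian matrix. Their sparse stage was reanalyzed by Matoušek [3] and sharpened by Fandina, Høgsgaard and Larsen [4]. Do *et al.* [5] replaced it by uniform sampling.

Gan, Do and Tran [6] then showed that a random permutation can take the place of the random signs. Write $n=N-1\ge1$ and $m=M-1\ge1$. Their $M\times N$ operator is

$$
\Phi=\begin{bmatrix}1&\mathbf 0\\ \mathbf 0&\alpha\mathbf S\end{bmatrix}\mathbf F\mathbf P,\tag{1}
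$$

where

- $(\mathbf P\mathbf x)_j=x_{\pi(j)}$ for a uniformly random permutation $\pi$;
- $\mathbf F$ is a fixed $N\times N$ unitary matrix, real or complex;
- $\mathbf S$ is an $m\times n$ random matrix, independent of $\mathbf P$, of one of two kinds. A *sampling operator* keeps $m\le n$ distinct coordinates chosen uniformly, and then $\alpha^2=n/m$. A *sparse projection of density $q$* has independent entries, each $\mathcal N(0,1/q)$ with probability $q$ and zero otherwise, and then $\alpha^2=1/m$.

Their main result [6, Theorem 2] is that $\Phi$ is a JL map. Its proof rests on two substantial inputs. One is a concentration inequality for permutations, derived by Stein's method, whose proof is omitted in [6]. The other is the analysis of the sparse projection in [2].

Our proof needs neither, because of two observations. First, a permuted sum is an integral of sums over random subsets. Second, the squared norm of a sparse Gaussian projection of $\mathbf z$ has the law of a *random sample of the squared entries of $\mathbf g\otimes\mathbf z$*, where $\mathbf g$ is a Gaussian vector. Sparse projection thus becomes another instance of sampling.

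Section 2 treats random subsets, and Section 3 proves the theorem. Section 4 compares the argument with earlier ones and credits its ingredients. Section 5 concludes.

## 2. CONCENTRATION INEQUALITIES OF RANDOM SUBSETS

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We use the following classical bounds [7, Ch. 2], [8, Ch. 2]. Let the $\delta_j$ be independent Bernoulli$(p)$ variables, let $\mathbf w\neq\mathbf 0$ be a real vector, and put $D=\sum_j(\delta_j-p)w_j$. For $t>0$, the inequalities of Hoeffding and Bernstein give

$$
\mathbb P(|D|>t)\le2\exp\left(-\frac{2t^2}{\|\mathbf w\|^2}\right),\tag{2}
$$

$$
\mathbb P(|D|>t)\le2\exp\left(-\frac{t^2}{2p\|\mathbf w\|^2+\frac23t\|\mathbf w\|_\infty}\right).\tag{3}
$$

For a standard Gaussian vector $\mathbf g\in\mathbb R^m$, $t>0$ and $0<\eta<1$,

$$
\mathbb P(g_i^2>2t)\le2e^{-t},\qquad
\mathbb P\left(\left|\frac{\|\mathbf g\|^2}{m}-1\right|>\eta\right)\le2e^{-m\eta^2/8}.\tag{4}
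$$

A random subset $A$ of $\{1,\dots,d\}$ is *Bernoulli of rate $p$* if it contains each index independently with probability $p$. It is *uniform of rate $p$* if it is uniformly distributed over the subsets of size $pd$.

**Lemma 1.** *Let $A$ have rate $p\in(0,1]$. Put $K=1$ if it is Bernoulli and $K=d+1$ if it is uniform. Let $L>0$, $0<\eta<1$ and $\mathbf w\in\mathbb R^d$.*

*(a) If $\sum_jw_j=0$ and $\|\mathbf w\|\le1$, then*

$$
\mathbb P\Big(\Big|\sum_{j\in A}w_j\Big|>\sqrt{L/2}\Big)\le2Ke^{-L}.
$$

*(b) If $\sum_jw_j\le2$ and $0\le w_j\le p\eta^2/(5L)$ for all $j$, then*

$$
\mathbb P\Big(\Big|\frac1p\sum_{j\in A}w_j-\sum_jw_j\Big|>\eta\Big)\le2Ke^{-L}.
$$

*Proof.* For a Bernoulli set, (a) is (2). For (b), put $b=p\eta^2/(5L)$, so that $\|\mathbf w\|^2\le2b$. With $t=p\eta$, the fraction in (3) is at least $p^2\eta^2/(5pb)=L$.

A uniform set is a Bernoulli set conditioned on having size $pd$. This integer is the mode of the binomial distribution, so it is the likeliest of the $d+1$ possible sizes. The conditioning therefore multiplies the probability of any event by at most $d+1$. $\square$

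Part (a) already controls a random permutation.

**Lemma 2.** *Let $\mathbf f,\mathbf x\in\mathbb R^N$ satisfy $\|\mathbf f\|_\infty\le a$, $\sum_jx_j=0$ and $\|\mathbf x\|\le1$. For a uniform permutation $\pi$ and $L>0$,*

$$
\mathbb P\Big(\Big|\sum_jf_jx_{\pi(j)}\Big|>a\sqrt{2L}\Big)\le2N^2e^{-L}.
$$

*Proof.* Let $I_s=\{j:f_j>s\}$. Since $\mathbf x$ sums to zero,

$$
\sum_jf_jx_{\pi(j)}=\sum_j(f_j+a)x_{\pi(j)}=\int_{-a}^{a}\sum_{k\in\pi(I_s)}x_k\,ds.\tag{5}
$$

The integrand vanishes when $I_s$ is empty or full. The sets $I_s$ are nested, so there are at most $N-1$ others, and for each of them $\pi(I_s)$ is a uniform subset. By Lemma 1(a), the integrand is at most $\sqrt{L/2}$ in magnitude for all $s$, except with probability $2(N-1)(N+1)e^{-L}$. Integrating gives the claim. $\square$

## 3. PERFORMANCE ANALYSIS

As in [6], the unitary matrix $\mathbf F$ is assumed to satisfy, for a constant $c_0$,

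$$
\mathbf F_{1,j}=\frac1{\sqrt N},\qquad\sum_j\mathbf F_{i,j}=0\quad(i\ge2),\qquad|\mathbf F_{i,j}|^2\le\frac{c_0}N.\tag{6}
$$

The Fourier, type-II cosine and Walsh–Hadamard transforms all qualify.

**Theorem 1.** *Let $\Omega\subset\mathbb R^N$ consist of $Q\ge N\ge2$ points, let $0<\epsilon\le1$, and put $L=8\log Q$. Let $\Phi$ be given by (1), with $\mathbf F$ satisfying (6). With probability at least $1-1/Q$,*

$$
(1-\epsilon)\|\mathbf u-\mathbf v\|^2\le\|\Phi\mathbf u-\Phi\mathbf v\|^2\le(1+\epsilon)\|\mathbf u-\mathbf v\|^2\quad\text{for all }\mathbf u,\mathbf v\in\Omega\tag{7}
$$

*in each of the following cases.*

*(i) $\mathbf S$ is a sampling operator and*

$$
M-1\ge360\,c_0\,\epsilon^{-2}L^2.\tag{8}
$$

*(ii) $\mathbf S$ is a sparse projection of density $q\ge\min(\kappa L^2/N,1)$, where $\kappa>0$ is any constant, and*

$$
M-1\ge\max(288,\,720\,c_0/\kappa)\,\epsilon^{-2}L.\tag{9}
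$$

*Proof.* Put $\eta=\epsilon/6$, and fix a unit vector $\mathbf x=(\mathbf u-\mathbf v)/\|\mathbf u-\mathbf v\|$. Let $\mathbf z',\mathbf z''\in\mathbb R^n$ be the real and imaginary parts of the last $n$ entries of $\mathbf{FPx}$. The matrix $\mathbf{FP}$ is unitary, its first output is kept, and $\mathbf S$ is real. Hence

$$
\|\Phi\mathbf x\|^2-1=\sum_{\mathbf z=\mathbf z',\,\mathbf z''}\big(\|\alpha\mathbf{Sz}\|^2-\|\mathbf z\|^2\big).
$$

It suffices to prove, for each of these two vectors $\mathbf z$, that

$$
\mathbb P\big(\big|\|\alpha\mathbf{Sz}\|^2-\|\mathbf z\|^2\big|>3\eta\big)\le3Q^3e^{-L}.\tag{10}
$$

Indeed, there are fewer than $Q^2/2$ pairs of points, so (7) then fails with probability at most $3Q^5e^{-L}=3Q^{-3}\le1/Q$.

*The permutation.* By (6), subtracting the mean from $\mathbf x$ does not change $\mathbf z$. It also does not increase $\|\mathbf x\|$. Apply Lemma 2 to the centered vector and to the real or imaginary part of each of the last $n$ rows of $\mathbf F$. Except with probability $2N^3e^{-L}\le2Q^3e^{-L}$, we obtain

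$$
\max_jz_j^2\le\beta:=\frac{2c_0L}N.\tag{11}
$$

Fix a permutation for which (11) holds, and note that $\|\mathbf z\|\le1$. It remains to show that the event in (10) has probability at most $Q^3e^{-L}$ over $\mathbf S$.

*Case (i).* Here $\|\alpha\mathbf{Sz}\|^2=p^{-1}\sum_{j\in A}z_j^2$, where $A$ is uniform of rate $p=m/n$. Condition (8) gives $\beta\le p\eta^2/(5L)$. By Lemma 1(b) with $w_j=z_j^2$, the error exceeds $\eta$ with probability at most $2Ne^{-L}\le Q^3e^{-L}$.

*Case (ii).* Let $A$ be the set of positions of the nonzero entries of $\mathbf S$. It is a Bernoulli subset of rate $q$ of the $mn$ positions. Given $A$, the entries of $\mathbf{Sz}$ are independent centered Gaussians with variances $V_i=q^{-1}\sum_{j:(i,j)\in A}z_j^2$. Thus, for a standard Gaussian vector $\mathbf g\in\mathbb R^m$ independent of $A$,

$$
\|\alpha\mathbf{Sz}\|^2\overset{d}{=}\frac1m\sum_ig_i^2V_i=\frac1q\sum_{(i,j)\in A}w_{ij},\qquad w_{ij}=\frac{g_i^2z_j^2}m.\tag{12}
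$$

We now *fix $\mathbf g$ and leave $A$ random*. By (4) and (9), except with probability $2e^{-L}$, the total weight $\sum_{i,j}w_{ij}=\|\mathbf g\|^2\|\mathbf z\|^2/m$ is within $\eta$ of $\|\mathbf z\|^2$. In particular, it is at most $2$. If $q=1$, then (12) equals this total and we are done.

Otherwise $q\ge\kappa L^2/N$, and (9) gives

$$
\frac{2L\beta}m\le\frac{q\eta^2}{5L}.\tag{13}
$$

By (4), every $g_i^2$ is at most $2L$, except with probability $2me^{-L}$. Then $w_{ij}\le2L\beta/m$, so Lemma 1(b) applies. It puts (12) within $\eta$ of the total weight, except with probability $2e^{-L}$. Altogether the error is at most $2\eta$, except with probability $(2M+2)e^{-L}$. This is at most $Q^3e^{-L}$ whenever $M\le N$, which finishes every case in which $\Phi$ reduces the dimension.

*Case (ii) with $M>N$.* Only the union bound over the $g_i$ needs to be replaced. Apply Lemma 1(b) to the weights $\min(g_i^2,2L)z_j^2/m$. Restoring the excess $r_i=\max(g_i^2-2L,0)$ adds to the sampling error the term

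$$
R=\frac1m\sum_ir_i\big(V_i-\|\mathbf z\|^2\big).
$$

Its summands are independent and centered. We have $\operatorname{Var}V_i\le\sum_jz_j^4/q\le\beta/q$, and (4) gives $\mathbb Er_i^2\le\int_0^\infty4se^{-L-s/2}ds=16e^{-L}$. By Chebyshev's inequality and (13),

$$
\mathbb P(|R|>\eta)\le\frac{16e^{-L}\beta}{qm\eta^2}\le\frac{16e^{-L}}{10L^2}\le e^{-L}.
$$

The error is therefore at most $3\eta$, except with probability $5e^{-L}\le Q^3e^{-L}$. $\square$

Theorem 1 contains [6, Theorem 2], with the same hypotheses and the same success probability. Condition (9) is the bound $M=\mathcal O(\epsilon^{-2}\log Q)$ stated there, for any choice of the constant in $q$. Condition (8) improves $\mathcal O(\epsilon^{-2}\log^3Q)$ to $\mathcal O(\epsilon^{-2}\log^2Q)$. If (8) asks for more than $N$ outputs, one takes $M=N$, and $\Phi$ is an isometry.

## 4. COMPARISON WITH EARLIER PROOFS

*The permutation.* The inequality used in [6] adapts Chatterjee's method of exchangeable pairs [9]. Barber [10] proves a sharper one from a supermartingale bound and an average over permutations. Lee and Kim [11] sharpen it again. They pass to uniform subsets by convexity, solve an extremal problem, and apply a hypergeometric martingale bound.

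Identity (5) is Abel summation, and it plays the role of the convexity step in [11]. After that step we need only conditioning on the size of a Bernoulli set, a standard device from random graph theory [12, Ch. 1]. The price is the factor $N^2$ in Lemma 2, which makes it weaker than the inequalities of [6, 10, 11]. Since $Q\ge N$, this factor affects only the constant in $L$.

*Sampling.* Flattening a vector and then sampling it is the scheme of [5, 6]. The saving of one logarithm comes from using the variance in (3). This is standard for random signs (see [13] for subspaces), and we claim no novelty for it.

*Sparse projection.* The first equality in (12) is known from [2, 4]. Those analyses fix the sparsity pattern first. They must then control both the random variances $V_i$ and a chi-square sum weighted by them. In [4], where a smaller density is also obtained, this requires separate bounds on $\sum_iV_i$, $\max_iV_i$ and $\sum_iV_i^2$. Matoušek [3] instead works with variables that are sub-Gaussian over a limited range. Garivier and Pilliat [14] give an elementary analysis for sub-Gaussian entries, but their stated bounds cost either a factor $\epsilon^{-2}$ in the density or extra logarithms in the dimension.

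Fixing $\mathbf g$ first leaves one linear function of independent Bernoulli variables, to which the lemma from case (i) applies unchanged. We have not seen this reduction in earlier work. It also explains the density $\log^2Q/N$: one logarithm bounds the squared entries of $\sqrt N\,\mathbf z$, and the other bounds those of $\mathbf g$.

## 5. CONCLUSIONS

The theorem of Gan, Do and Tran follows from one lemma on random subsets, applied three times: (i) to the level sets of the rows of $\mathbf F$, which flattens the input; (ii) to the flattened vector, which handles sampling; and (iii) to its tensor product with a Gaussian vector, which handles sparse projection. The proof uses no exchangeable pairs, martingales or earlier results on fast JL transforms.

## 6. REFERENCES

[1] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, pp. 189–206, 1984.

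[2] N. Ailon and B. Chazelle, "Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform," in *Proc. ACM STOC*, 2006, pp. 557–563.

[3] J. Matoušek, "On variants of the Johnson–Lindenstrauss lemma," *Random Structures & Algorithms*, vol. 33, pp. 142–156, 2008.

[4] O. N. Fandina, M. M. Høgsgaard, and K. G. Larsen, "The fast Johnson–Lindenstrauss transform is even faster," arXiv:2204.01800, 2022.

[5] T. T. Do, L. Gan, Y. Chen, N. Nguyen, and T. D. Tran, "Fast and efficient dimensionality reduction using structurally random matrices," in *Proc. IEEE ICASSP*, 2009, pp. 1821–1824.

[6] L. Gan, T. T. Do, and T. D. Tran, "Fast dimension reduction through random permutation," in *Proc. IEEE ICIP*, 2010.

[7] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[8] M. J. Wainwright, *High-Dimensional Statistics*. Cambridge University Press, 2019.

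[9] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Related Fields*, vol. 138, pp. 305–321, 2007.

[10] R. F. Barber, "Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables," *Electron. Commun. Probab.*, vol. 29, 2024.

[11] S. Lee and I. Kim, "A sharper Hoeffding bound for weighted sums of exchangeable random variables," arXiv:2608.04900, 2026.

[12] S. Janson, T. Łuczak, and A. Ruciński, *Random Graphs*. Wiley, 2000.

[13] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adapt. Data Anal.*, vol. 3, pp. 115–126, 2011.

[14] A. Garivier and E. Pilliat, "On sparsity and sub-Gaussianity in the Johnson–Lindenstrauss lemma," *Trans. Mach. Learn. Res.*, 2025; arXiv:2409.06275.
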